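\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{informal}{Informal statement}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\xs}{x^\star}
\newcommand{\ys}{y^\star}
\newcommand{\pe}[1]{\langle #1\rangle}

\title{Positive Competitive Networks with Overcomplete\\ Gaussian Dictionaries Are Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

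\begin{document}
\maketitle

\begin{abstract}
We study the positive firing-rate competitive network (PFCN), a weakly contracting network whose equilibria solve non-negative sparse reconstruction problems, when its dictionary is an $m\times\lfloor\alpha m\rfloor$ Gaussian matrix with fixed $\alpha>1$. We show that, with probability tending to one, this untrained network can be programmed through its stimulus alone. First, let the target be any PFCN with bounded dictionary entries and at most $N=\lfloor m^{1/30}\rfloor$ neurons and inputs. Under an affine encoding of bounded stimuli, $N$ fixed neurons of the random network reproduce, up to gains, exactly the equilibria of a network within $e^{-N}$ of the target. Then, we prove that the same random network evaluates every Boolean circuit of size $m^{c_0}$, for an absolute constant $c_0>0$, in polynomial time and at inverse-polynomial precision. Finally, we obtain a computational threshold at $\alpha=1$. It concerns solvers of polynomial size and polylogarithmic depth that are tailored to one dictionary and reach a fixed inverse-polynomial accuracy on all stimuli up to a polynomial norm. Typical Gaussian dictionaries have such solvers when $\alpha<1$. If they had them for some $\alpha>1$, then $\mathsf{P/poly}=\mathsf{NC/poly}$. The programming stimuli activate about $m$ neurons, and the proof that they exist is non-constructive.
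\end{abstract}

\section{Introduction}

Sparse reconstruction (SR) is a basic task in signal processing and a standard model of early sensory coding~\cite{OF}. A stimulus has to be explained by few atoms of an overcomplete dictionary. Rozell et al.~\cite{RJBO} showed that a recurrent network can carry out this task by letting its neurons compete. Centorrino, Gokhale, Davydov, Russo and Bullo~\cite{source} then introduced a version whose states stay non-negative, the \emph{positive firing-rate competitive network} (PFCN):
\begin{equation}\label{eq:pfcn}
\dot x=-x+\relu\bigl((I_n-\Phi^\top\Phi)x+\Phi^\top u-\lambda\one\bigr).
\end{equation}
Here $\Phi\in\R^{m\times n}$ is the dictionary, $u\in\R^m$ is the stimulus, and $\lambda>0$ is a threshold shared by all neurons.

The known theory suggests that a good dictionary makes this network simple. In~\cite{source} it is proved that the PFCN is weakly contracting. It is also proved that convergence to a non-degenerate equilibrium is linear-exponential if $\Phi$ has the restricted isometry property (RIP) of order equal to the number of active neurons. The bound is sharpened in~\cite{weak}, and in~\cite{BRR} exponential convergence is established under RIP for a related network driven by sparse signals. A parallel line of work, starting with~\cite{GL}, replaces the recurrent dynamics by a few feedforward layers trained for the given dictionary. Gaussian matrices are the standard example of RIP dictionaries, so two questions arise. What can the PFCN of a typical dictionary compute as its stimulus varies? And can a shallow solver, built for that dictionary, always replace it?

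Existing universality and hardness results do not answer these questions, because they design the weights. This is the case for symmetric Hopfield networks~\cite{SO}, for resistive networks~\cite{SM}, and for the $\mathsf P$-hardness of linear programming~\cite{DLR,KRR}. For random weights, strong lottery ticket theorems obtain a target network by deleting individual synapses~\cite{MYSS,PRNVP}. Closest to our setting, Williams et al.~\cite{bias} prove that sufficiently wide random networks are universal approximators when every neuron has its own tunable bias. The use of inputs to recruit and silence subnetworks is developed in~\cite{NC}. In~\eqref{eq:pfcn} we may neither delete synapses nor tune individual biases. The only freedom is the stimulus, which has fewer coordinates than there are neurons.

We prove that this freedom is enough, with polynomial overhead. Our contributions, all for Gaussian dictionaries with a fixed aspect ratio $\alpha\approx n/m$, are the following.
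\begin{enumerate}
\item For $\alpha>1$, a single random PFCN emulates the equilibria of all polynomially smaller PFCNs with bounded dictionary entries, up to a superpolynomially small change of the target dictionary (Theorem~\ref{thm:emulation}). Approximate solutions transfer with polynomial loss when the stimuli are polynomially bounded. Thus a typical dictionary contains every small worst-case dictionary.
\item For $\alpha>1$, the same network evaluates all polynomially smaller Boolean circuits in polynomial time and at inverse-polynomial precision (Theorem~\ref{thm:circuits}).
\item Shallow dictionary-specific solvers, in the sense of Definition~\ref{def:solver}, exist for $\alpha<1$. For $\alpha>1$ their existence would imply $\mathsf{P/poly}=\mathsf{NC/poly}$ (Corollary~\ref{cor:threshold}).
\item To prove (i), we show that RIP and robustness to erasures give a Gaussian network exponentially many well-separated active sets. We also prove a general result on Gaussian images of separated families of matrices (Lemmas~\ref{lem:faces} and~\ref{lem:hit}).
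\end{enumerate}

Section~\ref{sec:prelim} collects the preliminaries, and Section~\ref{sec:main} states the results. Section~\ref{sec:methods} contains the main proofs, and Section~\ref{sec:concl} concludes. Auxiliary lemmas are proved in the appendices.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. We set $\smin(M)=\min_{\|z\|=1}\|Mz\|$. The all-ones vector is $\one$, the diagonal matrix with diagonal $x$ is $[x]$, and $M^\dagger$ is the pseudoinverse of $M$. The submatrix of $\Phi$ with columns in $S$ is $\Phi_S$, and $x_S$ is the corresponding subvector. Vector inequalities are entrywise.

The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line. All estimates are for $m$ sufficiently large. \emph{With high probability} (w.h.p.) means with probability tending to one as $m\to\infty$. Boolean circuits have fan-in two, and their size counts inputs and gates.

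\subsection{The Positive Sparse Reconstruction Problem}

Dividing $x$ and $u$ by $\lambda$, we may and do take $\lambda=1$. The positive SR problem is
\begin{equation}\label{eq:sr}
\min_{x\ge0}\ E_{\Phi,u}(x),\qquad E_{\Phi,u}(x):=\tfrac12\|u-\Phi x\|^2+\one^\top x.
\end{equation}
Its minimizers are the equilibria of~\eqref{eq:pfcn}, and the positive orthant is forward invariant~\cite{source}. A point $\xs\ge0$ is a minimizer if and only if its \emph{slack} $s^\star:=\one-\Phi^\top(u-\Phi\xs)$ satisfies $s^\star\ge0$ and $(s^\star)^\top\xs=0$. Expanding the objective around $\xs$ gives, for $x\ge 0$,
\begin{equation}\label{eq:gap}
\gap_{\Phi,u}(x):=E_{\Phi,u}(x)-E_{\Phi,u}(\xs)=\tfrac12\|\Phi(x-\xs)\|^2+(s^\star)^\top x.
\end{equation}
Comparison with $x=0$ gives
\begin{equation}\label{eq:apriori}
\tfrac12\|u-\Phi\xs\|^2+\|\xs\|_1\le\tfrac12\|u\|^2 .
\end{equation}
We also use a standard estimate for projected gradient dynamics (cf.~\cite{Bolte}), proved in Appendix~\ref{app:basic}.

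\begin{lem}[Decay of the gap]\label{lem:decay}
Let $\xs$ be a minimizer of~\eqref{eq:sr}. Every trajectory of the PFCN with $x(0)\ge0$ satisfies, for $t>0$,
\[
\gap_{\Phi,u}(x(t))\le\frac1t\Bigl(E_{\Phi,u}(x(0))+\tfrac12\|x(0)-\xs\|^2\Bigr).
\]
\end{lem}

\subsection{Gaussian Dictionaries}

\begin{assumption}\label{ass}
The number $\alpha>1$ is fixed, $n=\lfloor\alpha m\rfloor$, and the entries of $\Phi\in\R^{m\times n}$ are independent $\mathcal N(0,1/m)$ variables.
\end{assumption}

Throughout, $N:=\lfloor m^{1/30}\rfloor$. We call $T:=\{1,\dots,N\}$ the \emph{readout neurons}. We set $I:=\{N+1,\dots,n\}$ and $A:=\Phi_I$, with columns $a_i$, $i\in I$.

\begin{lem}[Properties of Gaussian dictionaries]\label{lem:gauss}
Under Assumption~\ref{ass}, each of the following holds w.h.p.
\begin{enumerate}
\item\label{g1} $\|\Phi\|\le C$, and all columns have norm in $[1/2,2]$. Any $m$ columns are linearly independent, and no point lies on $m+1$ of the hyperplanes $\{r: a_i^\top r=1\}$.
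\item\label{g2} Let $k=\lfloor\kappa m\rfloor$, for a suitable $\kappa=\kappa(\alpha)\in(0,1)$. For every $J\subset I$ with $|J|=k$ there is $r_J\in\R^m$ with $a_i^\top r_J=1$ for $i\in J$ and $\|A^\top r_J\|_\infty\le1$.
\item\label{g3} Fix $\theta>0$. There is $c_\theta>0$, depending only on $\theta$ and $\alpha$, such that for every non-zero $(w,t)\in\R^m\times\R$, fewer than $(1+\theta)m$ indices $i\in I$ satisfy
\[
|\sqrt m\,a_i^\top w-t|\le c_\theta\|(w,t)\|.
\]
\end{enumerate}
\end{lem}

Item~\ref{g2} is a form of neighborliness~\cite{DT} and follows from RIP. Item~\ref{g3} is an affine variant of the erasure robustness of Gaussian frames~\cite{Wang}. The proof is in Appendix~\ref{app:basic}. Taking $t=0$ and $\theta=(\alpha-1)/2$ in~\ref{g3}, we obtain
\begin{equation}\label{eq:l1}
\|A^\top w\|_1\ge c\sqrt m\,\|w\|\qquad\text{for all }w\in\R^m.
\end{equation}

\subsection{Hermite Expansions}

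Let $X$ be a matrix of independent standard Gaussian variables. A square-integrable function $f(X)$ has an orthogonal expansion $f=\sum_{j\ge0}f_j$, where $f_j$ is its Hermite component of degree $j$ and $f_0=\E f$. We use two standard facts~\cite[Chapters 4 and 5]{Janson}. The first is hypercontractivity:
\begin{equation}\label{eq:hyper}
\|f_j\|_{L^p}\le p^{j/2}\|f_j\|_{L^2}\qquad(p\ge2).
\end{equation}
For the second, let $Q,Q'$ be orthogonal projectors. If $f$ depends only on $XQ$ and $f'$ only on $XQ'$, then
\begin{equation}\label{eq:corr}
|\E f_jf'_j|\le\|QQ'\|^j\,\|f_j\|_{L^2}\|f'_j\|_{L^2}.
\end{equation}
Indeed, components of degree $j$ correspond isometrically to symmetric $j$-tensors. The tensors of $f_j$ and $f'_j$ are fixed by the $j$-th tensor powers of the maps $X\mapsto XQ$ and $X\mapsto XQ'$, respectively.

\section{Main Results}\label{sec:main}

We first summarize the results and the mechanism behind them.

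\begin{informal}
Draw an overcomplete Gaussian dictionary once and never change it. With high probability, for every sufficiently small competitive network or Boolean circuit, there is a constant background stimulus under which the readout neurons compute the output of that network or circuit.
\end{informal}

Suppose the background keeps a set $S$ of $m-N$ neurons active and keeps all neurons outside $S\cup T$ silent. At equilibrium, the neurons in $S$ absorb every change of stimulus that lies in the span of their atoms. The readout neurons therefore compete only in the orthogonal complement of this span. If $L$ is an orthonormal basis of the complement, their effective dictionary is $L^\top\Phi_T$. We show that the sets $S$ which a stimulus can select are so many, and so different, that they produce every effective dictionary.

\subsection{Emulating Competitive Networks}

\begin{thm}[Universality of Gaussian dictionaries]\label{thm:emulation}
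Under Assumption~\ref{ass}, w.h.p.\ the dictionary $\Phi$ has the following property. For every $\Psi\in[-1,1]^{N\times N}$ and every $R\in[1,e^N]$ there exist
\begin{itemize}
\item a matrix $\widehat\Psi$ with $\|\widehat\Psi-\Psi\|\le e^{-N}$,
\item an affine map $v\mapsto u(v)$ from $\R^N$ to $\R^m$, and
\item a diagonal matrix $D\in\R^{N\times N}$ with diagonal entries in $[1,2m^{12}R]$,
\end{itemize}
such that, for all $v$ with $\|v\|\le R$:
\begin{enumerate}
\item\label{e1} $\|u(v)\|\le mR$;
\item\label{e2} the map $x\mapsto Dx_T$ sends the set of equilibria of the PFCN with dictionary $\Phi$ and stimulus $u(v)$ onto the set of equilibria of the PFCN with dictionary $\widehat\Psi$ and stimulus $v$;
\item\label{e3} every $x\ge0$ with $\gap_{\Phi,u(v)}(x)\le1$ satisfies
\[
\gap_{\widehat\Psi,v}(Dx_T)\le m^{50}R^2\,\gap_{\Phi,u(v)}(x).
\]
\end{enumerate}
\end{thm}

The proof is given in Section~\ref{sec:proof1}. One draw of $\Phi$ and one set of readout neurons serve all targets.

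\begin{remark}
Padding with zeros covers rectangular targets. In particular, the theorem applies to every unit-norm dictionary with at most $N$ atoms in at most $N$ dimensions, with no condition on its rank or coherence. By~\eqref{eq:apriori}, the objectives $E_{\Psi,v}$ and $E_{\widehat\Psi,v}$ differ by at most $e^{-N}R^3$ at a minimizer of either. Hence at equilibrium $\gap_{\Psi,v}(Dx_T)\le2e^{-N}R^3$, which is superpolynomially small when $R$ is polynomial in $m$.
\end{remark}

\subsection{Evaluating Boolean Circuits}

\begin{thm}[Computational universality at polynomial precision]\label{thm:circuits}
There is an absolute constant $c_0>0$ such that, under Assumption~\ref{ass}, w.h.p.\ $\Phi$ has the following property. For every Boolean circuit $\mathcal C$ of size at most $m^{c_0}$ there are an affine map $\xi\mapsto u(\xi)$ and a gain $\gamma\in(0,m^{14}]$ such that, for every Boolean input $\xi$, we have $\|u(\xi)\|\le m^3$, and for every stimulus $u'$ with $\|u'-u(\xi)\|\le m^{-60}$:
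\begin{enumerate}
\item\label{c1} every $x\ge0$ with $\gap_{\Phi,u'}(x)\le m^{-60}$ satisfies $|\gamma x_1-\mathcal C(\xi)|\le1/10$;
\item\label{c2} every trajectory of the PFCN with stimulus $u'$, $x(0)\ge0$ and $\|x(0)\|\le m^3$ satisfies $|\gamma x_1(t)-\mathcal C(\xi)|\le1/10$ for all $t\ge m^{73}$.
\end{enumerate}
\end{thm}

The proof is given in Section~\ref{sec:proof2}. We next ask whether the recurrent dynamics can be replaced by a shallow computation.

\begin{definition}[Solver for a dictionary]\label{def:solver}
A \emph{solver for $\Phi$} is a Boolean circuit that maps each $u\in m^{-62}\mathbb Z^m$ with $\|u\|\le2m^3$, encoded by its integer coordinates in binary, to a fixed-point binary vector $x\ge0$ with $\gap_{\Phi,u}(x)\le m^{-60}$. It is \emph{$K$-shallow} if it has size at most $m^K$ and depth at most $(\log m)^K$.
\end{definition}

A solver may depend on $\Phi$ in an arbitrary way, so unlimited training and preprocessing are allowed.

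\begin{cor}[A computational threshold at $\alpha=1$]\label{cor:threshold}
Fix $\alpha>0$, and let $\Phi\in\R^{m\times\lfloor\alpha m\rfloor}$ have independent $\mathcal N(0,1/m)$ entries.
\begin{enumerate}
\item If $\alpha<1$, there is a constant $K$ such that w.h.p.\ $\Phi$ has a $K$-shallow solver.
\item Let $\alpha>1$. Suppose that, for some $K$ and all large $m$, $\Phi$ has a $K$-shallow solver with probability at least $1/2$. Then every polynomial-size circuit family has an equivalent family of polynomial size and polylogarithmic depth, that is, $\mathsf{P/poly}=\mathsf{NC/poly}$.
\end{enumerate}
\end{cor}

\begin{proof}
If $\alpha<1$, the singular values of $\Phi$ lie in $[c,C]$ w.h.p.~\cite{Ver}. A projected gradient step of suitable constant length is then a contraction with a constant factor. Hence $O(\log m)$ steps with $O(\log m)$-bit arithmetic reach distance $m^{-70}$ from the minimizer, which suffices by~\eqref{eq:gap} and~\eqref{eq:apriori}. Each step has polynomial size and depth $O(\log m)$.

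Now let $\alpha>1$ and let $\mathcal C$ have large size $s$. Put $m=\lceil s^{1/c_0}\rceil$. Some $\Phi$ has both a $K$-shallow solver and the property in Theorem~\ref{thm:circuits}. Round the coefficients of $\xi\mapsto u(\xi)$ to $m^{-62}\mathbb Z$. This changes $u(\xi)$ by at most $(s+1)\sqrt m\,m^{-62}\le m^{-60}$. The rounded map is an iterated addition of fixed numbers, so it has polynomial size and logarithmic depth. Feed it to the solver and compare $x_1$ with $1/(2\gamma)$. By Theorem~\ref{thm:circuits}\ref{c1}, the result is $\mathcal C(\xi)$.
\end{proof}

\begin{remark}[Scope]
The results are asymptotic, and we have not optimized the exponents. The atoms have norm $1+o(1)$ rather than exactly one. We emulate equilibria and not transients, and we give no efficient way to find the map $u(\cdot)$. The equilibria we construct have between $m-N$ and $m$ active neurons. They therefore lie outside the RIP regime of~\cite{source,BRR}, and there is no conflict with fast recovery of sparse signals.
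\end{remark}

\section{Methods}\label{sec:methods}

We expose the dictionary in two stages. From $A$ alone we build exponentially many candidate active sets. We then use the independent readout atoms $\Phi_T$ to show that some candidate realizes each target.

\subsection{Many Well-Separated Active Sets}

\begin{lem}[A separated family of active sets]\label{lem:faces}
Under Assumption~\ref{ass}, w.h.p.\ there is a family of at least $e^{cm}$ triples $(S,r,L)$, depending only on $A$, with the following properties. In each triple $S\subset I$ has $m-N$ elements, $r\in\R^m$, and the columns of $L\in\R^{m\times N}$ are an orthonormal basis of $\ker A_S^\top$. Moreover:
\begin{enumerate}
\item\label{f1} $\|r\|\le C\sqrt m$, $\smin(A_S)\ge m^{-9}/2$, and
\[
a_i^\top r=1\quad(i\in S),\qquad a_i^\top r\le1-m^{-12}\quad(i\in I\setminus S);
\]
\item\label{f2} the matrices $U:=\bigl(r/\sqrt m\ \ L\bigr)\in\R^{m\times(N+1)}$ satisfy $\|U\|\le C$, and $\smin(U-U')\ge c$ for any two different triples.
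\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal G$ be the event that~\eqref{eq:l1} and items~\ref{g1} and~\ref{g2} of Lemma~\ref{lem:gauss} hold for $A$. Write $\hat a_i=a_i/\|a_i\|$ and $\beta_i=1/\|a_i\|$, and let $\hat A$ have columns $\hat a_i$. The $\beta_i$ are independent of each other and of $\hat A$, and have densities bounded by $C\sqrt m$. Consider
\[
P:=\{r:A^\top r\le\one\}=\{r:d_i(r)\ge0\text{ for all }i\in I\},\qquad d_i(r):=\beta_i-\hat a_i^\top r.
\]
On $\mathcal G$, every $r\in P$ has $|a_i^\top r|\le1+2d_i(r)$, so~\eqref{eq:l1} yields
\begin{equation}\label{eq:rbound}
\|r\|\le\frac{C}{\sqrt m}\Bigl(m+\sum_i d_i(r)\Bigr).
\end{equation}
Call a vertex $r$ of $P$, with tight set $B=\{i:d_i(r)=0\}$, \emph{good} if
\[
\|r\|\le C\sqrt m,\qquad d_i(r)\ge m^{-2}\ \ (i\notin B),\qquad\|\hat A_B^{-1}\|\le m^9,
\]
with the constant $C$ of~\eqref{eq:step1} below. We show that most $k$-sets are contained in the tight set of a good vertex. The perturbation argument is in the spirit of smoothed analysis~\cite{ST}.

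\emph{Step 1: a bounded point for each $k$-set.}
Fix $J\subset I$ with $|J|=k$. Let $\omega_i=m^4$ for $i\in J$ and $\omega_i=1$ otherwise. Let $\zeta$ be uniform on $[-m^2,m^2]^m$ and independent of $A$. Define
\[
g:=m^3\sum_{i\in I}\omega_i\hat a_i+\zeta,
\]
and let $r$ be the Euclidean projection of $g$ onto $P$, with tight set $B$. The point $g$ does not depend on $\beta$, and $\|g\|\le Cm^8$.

On $\mathcal G$, the point $r_J$ lies in $P$. It has $d_i(r_J)=0$ on $J$, $d_i(r_J)\le4$ elsewhere, and $\|r_J\|\le C\sqrt m$. Expanding $\|g-r\|^2\le\|g-r_J\|^2$ and using~\eqref{eq:rbound}, we get
\[
m^3\sum_i\omega_id_i(r)\le4nm^3+\tfrac12\|r_J\|^2+\|\zeta\|\bigl(\|r\|+\|r_J\|\bigr)\le Cm^4+Cm^2\sum_id_i(r).
\]
Hence $\sum_i\omega_id_i(r)\le Cm$. Therefore, on $\mathcal G$ and for every $\zeta$,
\begin{equation}\label{eq:step1}
\|r\|\le C\sqrt m,\qquad d_i(r)\le Cm^{-3}\quad(i\in J).
\end{equation}

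\emph{Step 2: this point is a good vertex.}
We bound three failure probabilities.

(a) If $d_i(r)>0$, then $r$ is also the projection of $g$ onto the polyhedron with constraint $i$ removed. That projection is independent of $\beta_i$, so $\Prob\bigl(0<d_i(r)<m^{-2}\bigr)\le Cm^{-3/2}$. Outside an event of probability $Cm^{-1/2}$, all non-zero $d_i(r)$ are thus at least $m^{-2}$. On $\mathcal G$, \eqref{eq:step1} then forces $J\subset B$.

(b) Fix $A$ in $\mathcal G$. The projection is Lipschitz and piecewise affine in $\zeta$. For almost every $\zeta$, its Jacobian is the orthogonal projector onto $\ker A_B^\top$, whose trace is $m-|B|$. Integrating $\partial r_j/\partial\zeta_j$ in $\zeta_j$ and using~\eqref{eq:step1} gives
\[
\E_\zeta\bigl(m-|B|\bigr)\le m\cdot\frac{2C\sqrt m}{2m^2}=Cm^{-1/2}.
\]
So $r$ is a vertex except with probability $Cm^{-1/2}$.

(c) The Lagrange multipliers $x\ge0$ of the projection minimize $\frac12\|g-\hat Ax\|^2+\beta^\top x$. Fix all variables except $\beta_i$. Adding the optimality inequalities for two values of $\beta_i$ shows that $x_i$ is non-increasing in $\beta_i$. Comparison with $x=0$ gives $x_i\le\|g\|^2$ for $\beta_i\ge1/2$. Hence
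\[
\int_{1/2}^{2}\Bigl|\frac{\partial x_i}{\partial\beta_i}\Bigr|\,d\beta_i\le\|g\|^2\le Cm^{16}.
\]
Almost surely the columns in $B$ are independent and, since $g$ has a density given $A$, we have $x_B>0$. Then $B$ is locally constant in $\beta$, and $x_B=(\hat A_B^\top\hat A_B)^{-1}(\hat A_B^\top g-\beta_B)$. It follows that $\sum_i|\partial x_i/\partial\beta_i|=\operatorname{tr}(\hat A_B^\top\hat A_B)^{-1}$. By the density bound and Fubini's theorem,
\[
\E\bigl[1_{\mathcal G}\operatorname{tr}(\hat A_B^\top\hat A_B)^{-1}\bigr]\le n\cdot C\sqrt m\cdot Cm^{16}.
\]
So the probability that $\mathcal G$ holds and this trace exceeds $m^{18}$ is at most $Cm^{-1/2}$.

\emph{Step 3: counting.}
By Step~2, for each $J$, the probability that $\mathcal G$ holds and $J$ lies in no good tight set is at most $Cm^{-1/2}$. By Markov's inequality, w.h.p.\ at least half of all $k$-sets lie in a good tight set. Each tight set has $m$ elements, so the number of good vertices is at least
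\[
\frac12\binom{|I|}{k}\Big/\binom mk\ge\frac12\Bigl(\frac{|I|}{m}\Bigr)^k\ge e^{c_1m},\qquad c_1=c_1(\alpha)>0.
\]
Choose a constant $\theta>0$ so small that $\bigl(\sum_{j\le2\theta m}\binom nj\bigr)^2\le e^{c_1m/2}$. Greedy selection gives $e^{c_1m/2}$ good vertices whose tight sets satisfy $|B\setminus B'|\ge2\theta m$ pairwise.

For each selected vertex, choose any $S\subset B$ with $|S|=m-N$. Replace $r$ by $r-m^{-12}A_B^{-\top}\chi$, where $\chi\in\R^B$ is the indicator vector of $B\setminus S$. Since $\|A_B^{-1}\|\le2m^9$, the point moves by at most $2\sqrt N m^{-3}$. Afterwards $1-a_i^\top r$ equals $0$ on $S$, equals $m^{-12}$ on $B\setminus S$, and is at least $m^{-2}/2-4\sqrt Nm^{-3}\ge m^{-12}$ outside $B$. Also $\smin(A_S)\ge\smin(A_B)\ge m^{-9}/2$. This proves~\ref{f1} and $\|U\|\le C$.

\emph{Step 4: separation.}
Take two different triples and a unit vector $(t,z)\in\R\times\R^N$. Put $w=tr/\sqrt m+Lz$ and $w'=tr'/\sqrt m+L'z$. Since $\|z\|\le\|w\|+C|t|$, we have $\|(w,t)\|\ge c$. Moreover,
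\[
\sqrt m\,a_i^\top w-t=0\quad(i\in S),\qquad\sqrt m\,a_i^\top w-t=\sqrt m\,a_i^\top(w-w')\quad(i\in S').
\]
We have $|S\cup S'|\ge(1+2\theta)m-2N\ge(1+3\theta/2)m$. By Lemma~\ref{lem:gauss}\ref{g3}, at least $\theta m/2$ of these quantities exceed $c_\theta\|(w,t)\|$ in absolute value. Therefore
\[
m\|A\|^2\|w-w'\|^2\ge\tfrac12\theta m\,c_\theta^2\|(w,t)\|^2,
\]
and so $\|w-w'\|\ge c$. This proves~\ref{f2}.
\end{proof}

\subsection{Gaussian Images of Separated Families}

The next result does not involve networks. It needs no independence or product structure in the family, only separation. The use of hypercontractivity to reach events of very small measure is inspired by Klartag and Regev~\cite{KR}.

\begin{lem}[Gaussian images of separated families are dense]\label{lem:hit}
Fix $c_*,C_*>0$. Let $\mathcal U$ be a family of at least $e^{c_*m}$ matrices in $\R^{m\times(N+1)}$ with $\|U\|\le C_*$ and $\smin(U-U')\ge c_*$ for all $U\ne U'$. Let $X\in\R^{N\times m}$ have independent standard Gaussian entries. Then, with probability $1-o(1)$ uniformly in $\mathcal U$, for every $Z\in[-1,1]^{N\times(N+1)}$ there is $U\in\mathcal U$ with
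\[
\|XU-Z\|_{\max}\le e^{-3N}.
\]
\end{lem}

\begin{proof}
In this proof, constants depend on $c_*$ and $C_*$.

\emph{Step 1: removing common directions.}
Start with the subspace $F=\{0\}$. Suppose some unit vector $w\perp F$ has $\|U^\top w\|>N^{-10}$ for more than a fraction $e^{-N^5}$ of the current family. Then add $w$ to $F$, keep only those members, and repeat. Since $\|U\|_F^2\le CN$, the process stops after at most $CN^{21}$ rounds. As $N^{26}=o(m)$, the remaining family $\mathcal U_1$ has at least $e^{c_*m/2}$ members. By the stopping rule, for every unit vector $w\perp F$,
\begin{equation}\label{eq:spread}
\|U^\top w\|\le N^{-10}\quad\text{for all but a fraction }e^{-N^5}\text{ of the }U\in\mathcal U_1.
\end{equation}

\emph{Step 2: discarding degenerate members.}
Let $\Pi$ be the orthogonal projector onto $F$, and let $V_U=(I_m-\Pi)U$. If $\smin(V_U)<c_*/4$, pick a unit vector $z$ with $\|V_Uz\|<c_*/4$ and give $U$ the label $(z,\Pi Uz)$. Two labelled members satisfy
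\[
c_*\le\|(U-U')z\|\le c_*/2+\|\Pi Uz-\Pi U'z'\|+C_*\|z-z'\|.
\]
The labels are thus $c$-separated points in a ball of radius $C$ and dimension $N+1+\dim F=o(m)$. There are $e^{o(m)}$ of them, and we discard these members.

Now expose $X\Pi$. For each $U$ we have $\E\|X\Pi U\|_F^2\le CN^2$. By Markov's inequality, with probability $1-O(1/N)$ at least half of the remaining members have $\|X\Pi U\|_F^2\le N^3$. We condition on such a value of $X\Pi$ and call these members $\mathcal U_2$. Then $|\mathcal U_2|\ge|\mathcal U_1|/4$, and the matrices $XV_U$ are independent of the conditioning.

Let $Q_U$ be the orthogonal projector onto the range of $V_U$, and let $\rho(U,U')=\|Q_UQ_{U'}\|$. Fix $U'\in\mathcal U_2$ and apply~\eqref{eq:spread} to an orthonormal basis of the range of $V_{U'}$. Since $V_U^\top w=U^\top w$ for $w\perp F$, all but a fraction $4(N+1)e^{-N^5}$ of the $U\in\mathcal U_2$ satisfy
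\[
\rho(U,U')\le\frac{\sqrt{N+1}\,N^{-10}}{\smin(V_U)}\le N^{-9}.
\]
Set $p:=N^4$, and let $\operatorname{avg}$ denote the uniform average over $\mathcal U_2$, or over ordered pairs from $\mathcal U_2$. Because $\rho\le1$ and $4(N+1)e^{-N^5}\le N^{-9p}$,
\begin{equation}\label{eq:moments}
\operatorname{avg}\rho^j\le2N^{-9j}\qquad(1\le j\le p).
\end{equation}

\emph{Step 3: hitting one target.}
Fix $Z$ and let $\mathcal E_U$ be the event $\|XU-Z\|_{\max}\le e^{-3N}/2$. It asks $XV_U$ to lie in a cube of side $e^{-3N}$ whose center $Z-X\Pi U$ has Frobenius norm at most $CN^{3/2}$. The rows of $XV_U$ are independent Gaussian vectors whose covariance has eigenvalues in $[c_*^2/16,C_*^2]$. Bounding the density from below gives $\Prob(\mathcal E_U)\ge e^{-CN^3}\ge e^{-p}$. Define
\[
f^U:=1_{\mathcal E_U}/\Prob(\mathcal E_U),\qquad W:=\operatorname{avg}f^U.
\]
Then $\E f^U=1$ and $0\le f^U\le e^p$, and $f^U$ depends only on $XQ_U$. We bound $\Prob(W=0)$.

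Let $p'$ be the conjugate exponent of $p$. Then $\|f^U\|_{L^{p'}}\le(e^p)^{1/p}=e$. By H\"older's inequality and~\eqref{eq:hyper},
\[
\|f^U_j\|_{L^2}^2=\E f^Uf^U_j\le e\,p^{j/2}\|f^U_j\|_{L^2},\qquad\text{so}\qquad\|f^U_j\|_{L^2}\le e\,p^{j/2}.
\]
Combining this with~\eqref{eq:hyper}, \eqref{eq:corr} and~\eqref{eq:moments}, for $1\le j\le p$ we get
\[
\|W_j\|_{L^p}\le p^{j/2}\cdot e\,p^{j/2}\bigl(2N^{-9j}\bigr)^{1/2}=\sqrt2\,e\,N^{-j/2}.
\]
Thus $W_{\rm low}:=\sum_{j=1}^pW_j$ has $\|W_{\rm low}\|_{L^p}\le1/(2e)$, and $\Prob(|W_{\rm low}|\ge1/2)\le e^{-p}$. For $W_{\rm high}:=\sum_{j>p}W_j$, inequality~\eqref{eq:corr} and the Cauchy--Schwarz inequality give
\[
\E W_{\rm high}^2\le\operatorname{avg}\bigl(\rho^p\,\|f^U\|_{L^2}\|f^{U'}\|_{L^2}\bigr)\le2N^{-9p}e^p.
\]
Hence also $\Prob(|W_{\rm high}|\ge1/2)\le e^{-p}$. Since $W=1+W_{\rm low}+W_{\rm high}$, we conclude that $\Prob(W=0)\le2e^{-N^4}$.

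\emph{Step 4: hitting all targets.}
The cube $[-1,1]^{N\times(N+1)}$ has an $(e^{-3N}/2)$-net in $\|\cdot\|_{\max}$ with at most $e^{CN^3}$ points. A union bound over this net finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:emulation}}\label{sec:proof1}

The matrix $X=\sqrt m\,\Phi_T^\top$ is standard Gaussian and independent of $A$. We apply Lemma~\ref{lem:hit} to the family of Lemma~\ref{lem:faces}, for which $XU=\bigl(\Phi_T^\top r\ \ \sqrt m\,\Phi_T^\top L\bigr)$. We work on the event where both conclusions and Lemma~\ref{lem:gauss}\ref{g1} hold. This event does not depend on the target.

\emph{The encoding.}
Given $\Psi$ and $R$, set $\eta:=m^{-13}/R$ and $Z:=\bigl((1-\eta)\one\ \ \Psi^\top\bigr)$. Let $(S,r,L)$ be a triple with $\|XU-Z\|_{\max}\le e^{-3N}$. Define $\tau\in\R^N$ by $\Phi_T^\top r=\one-\eta\tau$, so that $\|\tau-\one\|_\infty\le m^{13}e^{-2N}$. Put
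\[
\widehat\Psi:=\sqrt m\,L^\top\Phi_T[\tau]^{-1},\qquad D:=\frac{[\tau]}{\eta m},\qquad u(v):=r+R\,\Phi_S\one+\eta\sqrt m\,Lv.
\]
Then $\|\widehat\Psi-\Psi\|\le CNm^{13}e^{-2N}\le e^{-N}$, and $D$ has the stated size. For $\|v\|\le R$ we have $\|u(v)\|\le CR\sqrt m\le mR$, which is~\ref{e1}. By construction,
\begin{equation}\label{eq:eff}
L^\top\Phi_T=\eta\sqrt m\,\widehat\Psi D.
\end{equation}

\emph{Lifting an equilibrium.}
Let $\ys$ minimize $E_{\widehat\Psi,v}$ over $y\ge0$. Let $z=v-\widehat\Psi\ys$ be its residual and $\hat s=\one-\widehat\Psi^\top z$ its slack. By~\eqref{eq:apriori}, $\|z\|\le R$ and $\|\ys\|_1\le R^2/2$. With $O:=I\setminus S$, define
\[
\xs_T=D^{-1}\ys,\qquad\xs_S=R\one-\Phi_S^\dagger\Phi_T\xs_T,\qquad\xs_O=0.
\]
We have $\|\xs_T\|_1\le m^{-12}R$, so $\|\Phi_S^\dagger\Phi_T\xs_T\|\le4m^{-3}R$ and $\xs_S>0$. Since $I_m-\Phi_S\Phi_S^\dagger=LL^\top$, identity~\eqref{eq:eff} gives
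\[
u(v)-\Phi\xs=r+\eta\sqrt m\,Lz.
\]
The slack of $\xs$ therefore satisfies
\begin{equation}\label{eq:slacks}
s^\star_S=0,\qquad s^\star_T=\eta[\tau]\hat s=\eta^2m\,D\hat s,\qquad s^\star_i\ge m^{-12}-2\eta\sqrt m\,R\ge\tfrac12m^{-12}\quad(i\in O).
\end{equation}
Thus $s^\star\ge0$ and $(s^\star)^\top\xs=\eta^2m\,\hat s^\top\ys=0$. So $\xs$ is an equilibrium, and $D\xs_T=\ys$.

\emph{Transferring the gap.}
Let $x\ge0$ have $\Delta:=\gap_{\Phi,u(v)}(x)\le1$, and put $y=Dx_T$. From~\eqref{eq:gap} and~\eqref{eq:slacks},
\[
\|\Phi(x-\xs)\|\le\sqrt{2\Delta},\qquad\|x_O\|_1\le2m^{12}\Delta,\qquad\eta^2m\,\hat s^\top y\le\Delta.
\]
Using~\eqref{eq:eff} and $L^\top\Phi_S=0$, we find
\[
\eta\sqrt m\,\|\widehat\Psi(y-\ys)\|=\|L^\top\Phi(x-\xs)-L^\top\Phi_Ox_O\|\le\sqrt{2\Delta}+4m^{12}\Delta.
\]
Applying~\eqref{eq:gap} to the target gives
\[
\eta^2m\,\gap_{\widehat\Psi,v}(y)\le3\Delta+16m^{24}\Delta^2\le19m^{24}\Delta.
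\]
As $\eta^2m=m^{-25}R^{-2}$, this proves~\ref{e3}. The case $\Delta=0$, together with the lifting above, proves~\ref{e2}.\qed

\subsection{Proof of Theorem~\ref{thm:circuits}}\label{sec:proof2}

We need a target that computes a circuit and tolerates inverse-polynomial errors. The usual gate-by-gate linear program does not suffice, because its errors can double at every layer. We use the following tool, proved in Appendix~\ref{app:lp}.

\begin{lem}[Error-tolerant linear encoding of a circuit]\label{lem:lp}
There is an absolute constant $C_1$ with the following property. For every Boolean circuit $\mathcal C$ of size $s\ge2$ there are a matrix $H$ with entries in $\{0,\pm1\}$ and at most $s^{C_1}$ rows and columns, and an affine map $h$, such that for every Boolean input $\xi$:
\begin{enumerate}
\item $h(\xi)$ is a $0/1$ vector, and $Hy=h(\xi)$ has a $0/1$ solution $y^\xi$;
\item every $y\ge0$ satisfies $|y_1-\mathcal C(\xi)|\le s^{C_1}\|Hy-h(\xi)\|_\infty$.
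\end{enumerate}
\end{lem}

Take $c_0=1/(31C_1)$, so that $s^{C_1}\le N$. Pad $H$ and $h$ with zeros to dimension $N$. Apply Theorem~\ref{thm:emulation} with $\Psi=H$ and $R=m^2$. Set $v=m\,h(\xi)$, $u(\xi):=u(v)$ and $\gamma:=D_{11}/m$. Then $\|v\|\le R$, $\|u(\xi)\|\le m^3$ and $\gamma\le m^{14}$.

Let $u'$ and $x$ be as in~\ref{c1}. Consider $x$ and any minimizer for $u(\xi)$. At both points the residuals for $u(\xi)$ and for $u'$ have norm at most $2m^3$, so the two objectives differ by at most $2m^{-57}$. Hence
\[
\gap_{\Phi,u(\xi)}(x)\le m^{-60}+4m^{-57}\le m^{-54}.
\]
By Theorem~\ref{thm:emulation}\ref{e3}, the vector $y=Dx_T$ has $\gap_{\widehat\Psi,v}(y)\le1$. Comparing with $my^\xi$ gives
\[
\tfrac12\|v-\widehat\Psi y\|^2+\|y\|_1\le\tfrac12e^{-2N}m^2N+mN+1\le2mN.
\]
Therefore $\|v-Hy\|\le2\sqrt{mN}+2mNe^{-N}\le3\sqrt{mN}$. Lemma~\ref{lem:lp}, applied to $y/m$, yields
\[
|\gamma x_1-\mathcal C(\xi)|\le3N\sqrt{N/m}\le1/10.
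\]
This is~\ref{c1}.

For~\ref{c2}, every minimizer for $u'$ has norm at most $m^6$ by~\eqref{eq:apriori}, and $E_{\Phi,u'}(x(0))\le Cm^6$. Lemma~\ref{lem:decay} gives $\gap_{\Phi,u'}(x(t))\le m^{13}/t$. So~\ref{c1} applies for all $t\ge m^{73}$.\qed

\section{Conclusions}\label{sec:concl}

We showed that a PFCN with an overcomplete Gaussian dictionary of fixed aspect ratio is, with high probability, a programmable device. Its stimulus selects an active set, and the active set determines the effective synapses among the readout neurons. In this way one fixed network reproduces, up to a negligible change of dictionary, the equilibria of all polynomially smaller competitive networks (Theorem~\ref{thm:emulation}). It also evaluates all polynomially smaller circuits (Theorem~\ref{thm:circuits}). RIP enters the proof as the source of this flexibility: it supplies the exponentially many active sets.

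Three questions remain open. The first is the best exponent in place of $1/30$. The second is whether a programming stimulus can be found in polynomial time. The third is whether randomness is needed at all, that is, whether every overcomplete dictionary with RIP of order proportional to $m$ and a small isometry constant is universal.

\appendix

\section{Proofs of the Preliminary Lemmas}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Write $E=E_{\Phi,u}$. The point $x+\dot x$ is the projection of $x-\nabla E(x)$ onto the positive orthant. Hence
\[
(\dot x+\nabla E(x))^\top(\dot x+x-w)\le0\qquad\text{for all }w\ge0.
\]
The choice $w=x$ shows that $E(x(t))$ is non-increasing. The choice $w=\xs$ and convexity give
\[
\frac{d}{dt}\Bigl(E(x)+\tfrac12\|x-\xs\|^2\Bigr)\le-\nabla E(x)^\top(x-\xs)\le-\gap_{\Phi,u}(x).
\]
Integrate over $[0,t]$, and use $E\ge0$ and the monotonicity of the gap.
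\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
The norm bounds in~\ref{g1} are standard~\cite{Ver}, and the general position statements hold almost surely.

For~\ref{g2}, take $\kappa$ small. Then w.h.p.\ $A$ has restricted isometry constant $\delta:=\delta_{3k}\le1/4$~\cite{BDDW}. That is, $\bigl|\|Ax\|^2-\|x\|^2\bigr|\le\delta\|x\|^2$ for all $3k$-sparse $x$. Lemmas~1.2 and~2.2 of Cand\`es and Tao~\cite{CT} give the following: if $\delta<1/2$, $|J|\le k$ and $b\in\R^J$, there is $r$ with $A_J^\top r=b$ and
\[
|a_i^\top r|\le\frac{\delta\,\|b\|}{(1-2\delta)\sqrt k}\qquad(i\notin J).
\]
For $b=\one$ the right-hand side is at most $1/2$.

For~\ref{g3}, let $(w,t)$ be a unit vector. The variables $\sqrt m\,a_i^\top w-t$ are independent with law $\mathcal N(-t,\|w\|^2)$. Their density on $[-1/4,1/4]$ is at most $1$, because either $\|w\|\ge1/2$ or $|t|\ge3/4$. Take an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^{m+1}$ points. By~\ref{g1}, the map $(w,t)\mapsto\sqrt m A^\top w-t\one$ has norm at most $C\sqrt m$. So passing to the nearest net point changes at most $\theta m/2$ coordinates by more than $C\varepsilon\sqrt{2/\theta}$.

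If~\ref{g3} fails with $c_\theta=\varepsilon$, some net point therefore has at least $(1+\theta/2)m$ coordinates of absolute value at most $C_\theta\varepsilon$, where $C_\theta=1+C\sqrt{2/\theta}$. For $C_\theta\varepsilon\le1/4$, this has probability at most
\[
(3/\varepsilon)^{m+1}\,2^n\,(2C_\theta\varepsilon)^{(1+\theta/2)m}.
\]
This tends to zero when $\varepsilon$ is a sufficiently small constant.
\end{proof}

\section{An Error-Tolerant Linear Encoding of Circuits}\label{app:lp}

We prove Lemma~\ref{lem:lp}. The notation in this appendix is local. The linear system consists of consistent local tables, as in the Sherali--Adams hierarchy~\cite{SA}. Kalai, Raz and Regev~\cite{KRR} encode computations by related no-signaling systems of quasi-polynomial size. The analysis locates a first disagreement by hashing, an idea from communication complexity~\cite{Nisan}. A similar search appears in refereed games~\cite{FK}.

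\subsection{The Linear System}

By adding dummy gates we may assume $s\ge16$. Let $b=\lceil\sqrt{\log_2s}\,\rceil$ and $\ell=\lceil\log_bs\rceil$, so that $\ell\le b^2$. Let $q$ be a prime in $[100b^5,200b^5]$. Then $b^\ell$, $q^\ell$ and $q^b$ are all $s^{O(1)}$. Pad the circuit to $b^\ell$ nodes. Place them in topological order on the leaves of a $b$-ary tree of height $\ell$. For a Boolean input $\xi'$, let $z_t(\xi')\in\{0,1\}$ be the value of node $t$.

A \emph{seed} is a vector $\omega=(\mu_1,\dots,\mu_\ell,\nu_1,\dots,\nu_\ell)\in\mathbb F_q^{2\ell}$. At a leaf set $g_t=z_t$. If a tree vertex $v$ has depth $j-1$ and children $v0,\dots,v(b-1)$, set
\[
g_v=\sum_{a=0}^{b-1}\mu_j^{\,a}\,g_{va},\qquad\pi_{va}=\sum_{a'<a}\nu_j^{\,a'}g_{va'}\qquad\text{in }\mathbb F_q.
\]
The \emph{record} of $(v,\omega)$ lists $g_w$ and $\pi_w$ for all non-root vertices $w$ on the path from the root to $v$, together with $g_{va}$ for all children of $v$. It is a function of $\xi'$ with at most $q^{2\ell+b}$ values. A \emph{view} is a list of four records, whose vertices and seeds may differ. There are $s^{O(1)}$ views, each taking $s^{O(1)}$ values.

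Introduce a variable $p_f(\sigma)$ for every view $f$ and every value $\sigma$ that it attains. Introduce a variable $p_{ff'}(\sigma,\sigma')$ for every pair of views and every pair of values that they attain at a common input. Add the variable $y_1$. If a function $\phi$ of $\xi'$ is determined by the view $f$, write $\pe\phi_f=\sum_\sigma p_f(\sigma)\phi(\sigma)$. For each node $t$, fix a view $f_t$ that determines $z_t$. With $o$ the output node, the equations are
\begin{gather*}
\sum_{\sigma'}p_{ff'}(\sigma,\sigma')=p_f(\sigma),\qquad\sum_{\sigma}p_{ff'}(\sigma,\sigma')=p_{f'}(\sigma'),\qquad\pe1_f=1,\\
\pe{z_t}_{f_t}=\xi_t\ \text{ for every input node }t,\qquad y_1=\pe{z_o}_{f_o}.
\end{gather*}
This is a system $Hy=h(\xi)$ of the required form and size. Putting unit mass on the values attained at $\xi$ gives a $0/1$ solution.

\subsection{Error Tolerance}

Fix $\xi$ and $y\ge0$, and let $\delta=\|Hy-h(\xi)\|_\infty$. We write $\lesssim$ for an inequality that holds up to an additive error $s^{O(1)}\delta$.

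Suppose $\phi$ takes values in $\{0,1\}$ and is determined by two views $f,f'$. The two expressions for $\phi$ agree on all jointly attained values. So the marginal equations give $|\pe\phi_f-\pe\phi_{f'}|\lesssim0$. For each such $\phi$ we fix one determining view and write simply $\pe\phi$, which is non-negative. This gives the following \emph{transfer rule}. Consider a pointwise linear inequality among $0/1$ functions, with coefficients of total size $s^{O(1)}$. If all the functions are determined by one view, the inequality remains true up to $\lesssim$ after applying $\pe\cdot$.

Call a quantity \emph{wrong} at $\xi'$ if it differs from its value at $\xi$. Let $e_v$ be the indicator that $g_v$ is wrong. Let $G_v$ be the indicator that, for every non-root $w$ on the path to $v$, the value $g_w$ is wrong and $\pi_w$ is not. Both depend on the seed, except that $e_t$ does not when $t$ is a leaf. For $v$ of depth $j-1$ and any child $va$, we have pointwise
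\begin{align}
\E_{\nu_j}\sum_{a'}G_{va'}&\le(1+b^2/q)\,G_v,\label{eq:p1}\\
\sum_{a'}G_{va'}&\ge G_v\qquad\text{if $v$ is not the root},\label{eq:p2}\\
\sum_{a'\le a}G_{va'}&\ge G_v-(1-e_{va}),\label{eq:p3}\\
\E_{\mu_j}(1-e_v)&\le(1-e_{va})+b/q.\label{eq:p4}
\end{align}
To see these, consider the first child whose $g$ is wrong, if there is one. Its $\pi$ is never wrong. This gives~\eqref{eq:p3}. It also gives~\eqref{eq:p2}, since a wrong $g_v$ requires a wrong child. For each later child, the error in $\pi$ is a non-zero polynomial in $\nu_j$ of degree less than $b$. It vanishes with probability at most $b/q$, which gives~\eqref{eq:p1}. The same root count in $\mu_j$ gives~\eqref{eq:p4}. In each inequality, all terms are determined by a single record of $v$.

Let $\phi$ be a $0/1$ function determined by three fixed records, and let $\omega$ be a uniformly random seed. We may multiply~\eqref{eq:p1}--\eqref{eq:p4} by $\phi$, use the transfer rule, and average over $\omega$. Iterating~\eqref{eq:p1} from the root, with $(1+b^2/q)^\ell\le1.1$, gives
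\begin{equation}\label{eq:upper}
\E_\omega\sum_t\pe{\phi\,G_t}\lesssim1.1\,\pe\phi,
\end{equation}
where $t$ ranges over the leaves.

Next suppose $\phi\le e_i$ for a leaf $i$, and let $v_0,\dots,v_\ell=i$ be the path from the root to $i$. Since $\phi(1-e_i)=0$, iterating~\eqref{eq:p4} upwards gives $\E_\omega\pe{\phi(1-e_{v_j})}\lesssim(\ell b/q)\pe\phi$ for all $j$. Let $M_j=\E_\omega\sum_v\pe{\phi\,G_v}$, where $v$ ranges over $v_j$ and the vertices of depth $j$ to its left. Apply~\eqref{eq:p3} at $v_{j-1}$ and~\eqref{eq:p2} to its left. This yields $M_j\gtrsim M_{j-1}-(\ell b/q)\pe\phi$. Since $M_0=\pe\phi$ and $\ell^2b/q\le0.1$,
\begin{equation}\label{eq:lower}
\E_\omega\sum_{t\le i}\pe{\phi\,G_t}\gtrsim0.9\,\pe\phi\qquad\text{whenever }\phi\le e_i.
\end{equation}

Now take two independent seeds $\omega,\omega'$ and define
\[
P_t=\E_\omega\pe{G_t^\omega},\qquad P_{tt'}=\E_{\omega,\omega'}\pe{G_t^\omega G_{t'}^{\omega'}}.
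\]
The matrix $(P_{tt'})$ is symmetric and non-negative. By~\eqref{eq:upper}, $\sum_{t'}P_{tt'}\lesssim1.1P_t$. We claim that for every $t$,
\begin{equation}\label{eq:left}
\sum_{t'<t}P_{tt'}\gtrsim0.9\,P_t.
\end{equation}
If $t$ is an input node, then $P_t\lesssim\pe{e_t}\lesssim0$ by the input and normalization equations, and~\eqref{eq:left} follows. If $t$ is a gate with predecessors $i,i'<t$, it can be wrong only if one of them is. Therefore
\[
G_t^\omega=G_t^\omega e_i+G_t^\omega(1-e_i)e_{i'}.
\]
Apply~\eqref{eq:lower} with the seed $\omega'$ to each summand, add the results, and average over $\omega$. This gives~\eqref{eq:left}.

Summing~\eqref{eq:left} over $t$ and using symmetry,
\[
0.9\sum_tP_t\lesssim\frac12\sum_{t,t'}P_{tt'}\lesssim0.55\sum_tP_t.
\]
Hence $\sum_tP_t\lesssim0$. Finally, \eqref{eq:lower} with $\phi=e_o$ gives $0.9\pe{e_o}\lesssim\sum_tP_t\lesssim0$. The function $e_o$ equals $z_o$ if $\mathcal C(\xi)=0$ and $1-z_o$ otherwise. The output and normalization equations then give $|y_1-\mathcal C(\xi)|\lesssim0$. We have combined $s^{O(1)}$ applications of the transfer rule with bounded coefficients, so the total error is $s^{O(1)}\delta$. This proves Lemma~\ref{lem:lp}.\qed

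\begin{thebibliography}{99}
\small
\bibitem{BRR} A. Balavoine, C. J. Rozell, and J. Romberg. Convergence speed of a dynamical system for sparse recovery. \emph{IEEE Transactions on Signal Processing}, 61, 2013. arXiv:1301.1272.
\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constructive Approximation}, 28, 2008.
\bibitem{Bolte} J. Bolte. Continuous gradient projection method in Hilbert spaces. \emph{Journal of Optimization Theory and Applications}, 119, 2003.
\bibitem{CT} E. J. Cand\`es and T. Tao. Decoding by linear programming. \emph{IEEE Transactions on Information Theory}, 51, 2005. arXiv:math/0502327.
\bibitem{weak} V. Centorrino, A. Davydov, A. Gokhale, G. Russo, and F. Bullo. On weakly contracting dynamics for convex optimization. arXiv:2403.07572, 2024.
\bibitem{source} V. Centorrino, A. Gokhale, A. Davydov, G. Russo, and F. Bullo. Positive competitive networks for sparse reconstruction. \emph{Neural Computation}, 36, 2024. arXiv:2311.03821.
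\bibitem{DLR} D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. \emph{Information Processing Letters}, 8, 1979.
\bibitem{DT} D. L. Donoho and J. Tanner. Neighborliness of randomly projected simplices in high dimensions. \emph{Proceedings of the National Academy of Sciences}, 102, 2005.
\bibitem{FK} U. Feige and J. Kilian. Making games short. In \emph{STOC}, 1997.
\bibitem{GL} K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. In \emph{ICML}, 2010.
\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KRR} Y. T. Kalai, R. Raz, and O. Regev. On the space complexity of linear programming with preprocessing. In \emph{ITCS}, 2016.
\bibitem{KR} B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In \emph{STOC}, 2011.
\bibitem{MYSS} E. Malach, G. Yehudai, S. Shalev-Shwartz, and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. In \emph{ICML}, 2020.
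\bibitem{Nisan} N. Nisan. The communication complexity of threshold gates. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, volume 1, 1993.
\bibitem{NC} E. Nozari and J. Cort\'es. Hierarchical selective recruitment in linear-threshold brain networks, Part I: Single-layer dynamics and selective inhibition. \emph{IEEE Transactions on Automatic Control}, 66, 2021.
\bibitem{OF} B. A. Olshausen and D. J. Field. Sparse coding with an overcomplete basis set: A strategy employed by V1? \emph{Vision Research}, 37, 1997.
\bibitem{PRNVP} A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, and D. Papailiopoulos. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. In \emph{NeurIPS}, 2020.
\bibitem{RJBO} C. J. Rozell, D. H. Johnson, R. G. Baraniuk, and B. A. Olshausen. Sparse coding via thresholding and local competition in neural circuits. \emph{Neural Computation}, 20, 2008.
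\bibitem{SM} B. Scellier and S. Mishra. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063.
\bibitem{SA} H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 3, 1990.
\bibitem{SO} J. \v{S}\'{\i}ma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. \emph{Neural Computation}, 15, 2003.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. \emph{Mathematical Programming}, 97, 2003.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wang} Y. Wang. Random matrices and erasure robust frames. \emph{Journal of Fourier Analysis and Applications}, 24, 2018.
\bibitem{bias} E. Williams et al. Expressivity of neural networks with random weights and learned biases. In \emph{ICLR}, 2025.
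\end{thebibliography}

\end{document}
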